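# Optimal biogas production in a two-stage anaerobic digestion model with a slowly varying feed

Claude

*Autonomous unpublished manuscript*

## Abstract

For a constant feed, the most productive steady state of the two-stage anaerobic digestion model AM2 is either a coexistence state or a state without acidogens. We ask how much biogas can be produced when the feed moves between these two situations with a long period $T$. We assume that acidogens are absent from the influent or exponentially rare in it. The dilution rate ranges over a sufficiently wide positive interval, and its total variation per period may be large but is $o(T)$.

We prove that the optimal mean production converges to the value of an explicit scalar variational problem. This value is strictly smaller than the mean of the steady state optima as soon as each regime is strictly the better one during a positive fraction of the time. It always exceeds half of that mean, and the constant $1/2$ is sharp. Reversing the order of the seasons can change it by a factor arbitrarily close to $2$. Without biomass retention, and under an inequality between the growth rates, the same limit holds for arbitrary measurable controls.

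**Keywords.** Anaerobic digestion, Optimal control, Periodic feed, Singular perturbation, Washout.

## 1 Introduction

Anaerobic digesters turn the organic load of wastewater into methane. Their influent is seldom constant. Winery effluents, for instance, change considerably over a year, both in organic matter and in volatile fatty acids (VFA) [17]. When such changes are slow compared with microbial growth, it is natural to keep the process near the steady state that is best for the current feed.

A standard framework for this question is the AM2 model [6], in which acidogens convert organic matter into VFA and methanogens convert VFA into biogas. Its steady states and their stability are described in [5, 15]. Bayen and Gajardo [4] proved that, for a feed rich enough in VFA, the most productive steady state is one where the acidogens are washed out. A similar phenomenon had been observed numerically in a three-stage model [16], and the best constant operating conditions were studied further in [14]. For the one-stage model, Haddon, Ramírez and Rapaport [12] proved that the best steady state is also optimal for the long-run mean production. All these results concern a constant feed.

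The result of [4] divides the plane of input concentrations into a coexistence region and a washout region, and its examples of washout are taken from the one-year record [17]. This raises a question that does not seem to have been studied. *If the feed travels slowly from one region to the other and back, can the operator collect the steady state optimum in both? If not, what is the best production?*

We answer it in the limit of a long period $T$. The influent contains no acidogens, or a quantity $e^{-\rho T}$ of them, and the dilution rate varies slowly on the biological time scale. During washout, the logarithm of the acidogenic biomass drops by an amount of order $T$. Recovering from this deficit takes a fixed fraction of the period, however large $T$ is. Proposition 4.1, our main result, identifies the limit of the optimal production as the value of a variational problem for the deficit. It has the following consequences.

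- The mean of the steady state optima is attained in the limit if and only if one of the two regimes is optimal at almost all times (Proposition 5.1).
- The loss is less than one half, and this bound is sharp. The order of the seasons matters, and applying at each time the dilution rate of the best steady state can lose almost all of the attainable production (Proposition 5.2).
- While the deficit evolves freely, the optimal dilution rate is the washout optimum of [4] for a VFA concentration lowered by a constant, subject to the lower bound on the control (Proposition 5.3). For two seasons and an influent without acidogens, this solves the problem completely (Proposition 5.4).

Several ingredients are classical. The delayed return of a rare population is the entry–exit phenomenon [11, 7]; see [10] for slow passage to extinction under a prescribed harvest. Logarithmic variables for rare populations are used in [8]. We describe the fast dynamics by occupation measures, as in [2, 9]. Averaging results such as [9] rely on the fast system forgetting its initial state uniformly, which fails here near washout. Finally, the rearrangement in Lemma 4.1 is the minimum–maximum argument of Aubry–Mather theory [3].

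Section 2 introduces the model and the criterion. Section 3 recalls the steady state results and derives two stability lemmas. The limit problem is obtained in Section 4 and compared with the steady state optimization in Section 5. Sections 6 and 7 contain an example and conclusions.

## 2 Two-stage anaerobic digestion model with a periodic feed

After scaling, the AM2 model reads

$$
\begin{cases}
\dot x_1=(\mu_1(s_1)-u)x_1+u\iota,\\
\alpha\dot s_1=-\mu_1(s_1)x_1+u\,(a(t/T)-s_1),\\
\dot x_2=(\mu_2(s_2)-u)x_2,\\
\alpha\dot s_2=\mu_1(s_1)x_1-\mu_2(s_2)x_2+u\,(b(t/T)-s_2).
\end{cases}\tag{2.1}
$$

Here $x_1$ and $x_2$ are the acidogenic and methanogenic biomasses. The organic substrate $s_1$ and the VFA $s_2$ have input concentrations $a$ and $b$. The parameter $\alpha\in(0,1]$ accounts for biomass retention, and the control is $u=\alpha D$, where $D$ is the dilution rate. In the notation of [6, 4],

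$$x_1=\alpha k_1X_1,\qquad s_1=S_1,\qquad x_2=\frac{\alpha k_1k_3}{k_2}X_2,\qquad s_2=\frac{k_1}{k_2}S_2.$$

The methane flow rate is a constant multiple of
$$q:=\mu_2(s_2)x_2 .$$
The term $u\iota$ represents traces of acidogens in the influent. We take
$$\iota=e^{-\rho T},\qquad \rho\in(0,+\infty],$$
so that $\rho=+\infty$ is the usual model.

**Assumption 2.1.** The functions $\mu_1,\mu_2$ are of class $C^1$ on $[0,+\infty)$, vanish at $0$ and are positive elsewhere. The function $\mu_1$ is concave, increasing and bounded. For some $s_2^{max}>0$, the function $\mu_2$ is concave and increasing on $[0,s_2^{max}]$, and decreasing afterwards.

These are the hypotheses of [4]. They cover the Monod and Haldane functions.

**Assumption 2.2.** The feed $p=(a,b)$ is $1$-periodic and continuous except for finitely many jumps per period. It takes its values in a rectangle $\Pi=[a_-,a_+]\times[b_-,b_+]\subset(0,+\infty)^2$.

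We write $z=(x_1,s_1,x_2,s_2)$ and fix a nonnegative initial state $z^0$, independent of $T$, with $x_1^0,x_2^0>0$. We choose $M\ge a_++b_++1$ such that $z^0$ belongs to
$$\Omega:=\{z\ge0\;;\;s_1+s_2\le M,\ \ x_1+\alpha s_1\le M,\ \ x_2+\alpha(s_1+s_2)\le M\}.$$
Adding equations in (2.1) shows that this compact set is positively invariant. Neighborhoods and stability are understood relative to $\Omega$.

Controls take their values in an interval $[u_-,u_+]$, specified in Assumption 3.1 below. Let $\mathcal U(T,N)$ be the set of controls whose total variation is at most $N$ on every interval of length $T$. For $N=+\infty$, it is the set of all measurable controls. The quantity to be studied is
$$V(T,N):=\sup_{u\in\mathcal U(T,N)}\ \limsup_{t\to+\infty}\frac1t\int_0^tq\,dt'.$$
We let $T\to+\infty$ and $N\to+\infty$ in one of two settings.

**(S1)** One has $N/T\to0$. The operator may retune the process many times per period, but rarely on the biological time scale.

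**(S2)** There is no restriction on the growth of $N$, and $N=+\infty$ is allowed. In exchange, $\alpha=1$ and the feed satisfies at all times
$$\mu_1(a)<\min\{\mu_2(b),\mu_2(a+b)\}.\tag{2.2}$$

## 3 Steady states and stability results

Let $s_i^*(u)$ be the smallest solution of $\mu_i(s)=u$, with $s_i^*(u)=+\infty$ if there is none. These functions are convex, and increasing where finite. They satisfy
$$s\ge s_i^*(\mu_i(s))\qquad\text{for all } s\ge0.\tag{3.1}$$
For a constant feed $p=(a,b)$, we put $m:=\mu_1(a)$ and, following [4],
$$g_1(p,u):=u\,(a+b-s_1^*(u)-s_2^*(u)),\qquad g_2(b,u):=u\,(b-s_2^*(u)).$$
These are the productions at the coexistence steady state (for $u<m$) and at the steady state without acidogens. Both are strictly concave in $u$ where finite. We set
$$C(p):=\max_{0\le u\le m}g_1(p,u),\qquad W(b):=\max_{u\ge0}g_2(b,u),$$
and denote the maximizers by $u_c(p)$ and $u_w(b)$. For $b\le0$ one has $u_w(b)=0$. For $b>0$ one has $0<u_w(b)<\max\mu_2$, because $\mu_2'(s_2^{max})=0$. By [4, Section 4], the largest production at steady state is $\max\{C,W\}$.

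We also need the best production without acidogens when the control may not exceed $u$:
$$G(b,u):=\max_{0\le v\le u}g_2(b,v)=g_2\big(b,\min\{u,u_w(b)\}\big).$$
It is nonnegative, nondecreasing, concave and $C^1$ in $u$, and $G\le W$. The functions $C$, $W$ and $G$ are continuous.

**Lemma 3.1.** *One has $G(b,u)<C(p)$ for $0<u<m$, and $G(b,m)\le C(p)$. If $C(p)=W(b)$, then $G(b,m)<C(p)$.*

*Proof.* The first two claims follow from $g_1-g_2=u(a-s_1^*(u))$, which is positive on $(0,m)$ and vanishes at $m$.

Suppose $C=W$. The first claim excludes $u_w<m$. If $u_w=m$, then $\partial_ug_1(p,m)=-m/\mu_1'(a)<0$, so that $C>g_1(p,m)=W$, which is also excluded. Hence $u_w>m$ and $G(b,m)<W=C$. $\square$

**Assumption 3.1.** For every $p\in\Pi$,
$$0<u_-<\min\{u_c(p),u_w(b),\mu_2(b),\mu_2(M)\},\qquad u_+\ge\max\{\mu_1(M),\max\mu_2\}.$$

This holds whenever $u_-$ is small and $u_+$ is large. It implies $u_-<m<u_+$. Assumptions 2.1, 2.2 and 3.1 are in force from now on.

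Let $E(p,u)$ be the point with coordinates
$$x_1=(a-s_1^*(u))_+,\qquad s_1=a-x_1,\qquad s_2=s_2^*(u),\qquad x_2=b+x_1-s_2 .$$
We say that $v\in[u_-,\max\mu_2)$ is *viable* for $p$ if $x_2>0$ at $E(p,v)$. Every $u\in[u_-,v]$ is then viable, and $E(p,u)$ is a steady state for $\iota=0$. Its production is at least $g_2(b,u)$, and equals $g_1(p,u)$ if $u\le m$.

We use the following known facts for a constant feed $p\in\Pi$, with $\iota=0$ and $u=u_-$. They apply because $u_-<\mu_1(a)$ and $\mu_2>u_-$ on $[b,M]$, which rules out bistability.

- The point $E(p,u_-)$ attracts every solution in $\Omega$ with $x_1,x_2>0$ [5, 15].
- If $x_1=0$ and $x_2>0$, then $(x_2,s_2)$ converges to $(b-s_2^*(u_-),s_2^*(u_-))$ [18].

**Lemma 3.2.** *There exist $\eta,\gamma,K_0>0$ with the following property. For $u=u_-$, any feed with values in $\Pi$, any $\iota\in[0,1]$ and $i\in\{1,2\}$, a solution in $\Omega$ with $x_i(0)>0$ satisfies*
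$$x_i(t)\ge\eta\qquad\text{for all }t\ge K_0+\gamma^{-1}\log(M/x_i(0)).$$

*Proof.* While $x_1\le\eta_0$, one has $\alpha\dot s_1\ge u_-(a_--s_1)-u_+\eta_0$. While $x_2\le\eta_0$, one has $\alpha\dot s_2\ge u_-(b_--s_2)-u_+\eta_0$, and $s_2\le M$ always holds. By Assumption 3.1, we can choose $\eta_0,\gamma,t_0>0$ such that $x_i\le\eta_0$ on $[t-t_0,t]$ implies $\mu_i(s_i(t))\ge u_-+\gamma$.

During a stay below $\eta_0$, the biomass $x_i$ therefore decreases at rate at most $u_-$ for a time $t_0$, and then grows at rate at least $\gamma$. The claim follows with $\eta=\eta_0e^{-u_-t_0}$. $\square$

The optimal steady states may be only locally stable. The next lemma shows how to reach them.

**Lemma 3.3.** *Let $v$ be viable for $p_0=(a_0,b_0)\in\Pi$.*

*(a) For every neighborhood $U$ of $E(p_0,v)$, there exist $\delta,t_1>0$ and a nondecreasing step control with values in $[u_-,v]$ with the following property. Every solution starting in $\Omega$ with $x_1,x_2\ge\eta$ lies in $U$ for $t\ge t_1$, as long as $|p-p_0|\le\delta$ and $\iota\le\delta$.*

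*(b) If $v\le u_w(b_0)$, the same holds for the pair $(x_2,s_2)$ and any neighborhood of $(b_0-s_2^*(v),s_2^*(v))$. In this case we only require $x_2\ge\eta$ initially, and the conclusion holds as long as, in addition, $x_1\le\delta$.*

*Proof.* Consider first the constant feed $p_0$ with $\iota=0$, and write $E(u)=E(p_0,u)$ for $u\in[u_-,v]$.

Each $E(u)$ is asymptotically stable. Indeed, the system is a cascade of two planar systems. When $x_i>0$, the corresponding diagonal block of the Jacobian matrix is
$$\begin{pmatrix}0&\mu_i'x_i\\-u/\alpha&-(\mu_i'x_i+u)/\alpha\end{pmatrix},$$
which has negative trace and positive determinant. When $u>m$, the first block has eigenvalues $m-u$ and $-u/\alpha$. When $u=m$, the function $x_1+\alpha\int_{a_0}^{s_1}(1-m/\mu_1(s))\,ds$ has derivative $m(a_0-s_1)(1-m/\mu_1(s_1))\le0$, and LaSalle's principle gives the asymptotic stability of the first subsystem.

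Let $\mathcal S$ be the set of $u\in[u_-,v]$ such that $\Omega\cap\{x_1,x_2\ge\eta\}$ can be sent into any given neighborhood of $E(u)$, in finite time, by a single nondecreasing step control bounded by $u$. Attraction is uniform on compact subsets of a basin, so $u_-\in\mathcal S$. Since basins are open, if $u'\in\mathcal S$, $u''>u'$ and $E(u')$ lies in the basin of $E(u'')$, then $u''\in\mathcal S$.

By continuity of $E(\cdot)$, it follows that $\bar u:=\sup\mathcal S$ belongs to $\mathcal S$. If $\bar u<v$, then $E(\bar u)$ lies in the basin of $E(u'')$ for $u''$ slightly larger than $\bar u$. This follows from hyperbolicity, in the whole space if $\bar u<m$, and in the invariant plane $\{x_1=0,\ s_1=a_0\}$ if $\bar u\ge m$. This contradiction shows that $v\in\mathcal S$.

An asymptotically stable equilibrium is stable under small persistent perturbations [13, §56]. There is thus a neighborhood $U'$ of $E(v)$ such that, for $u=v$ and $\delta$ small, solutions starting in $U'$ remain in $U$. Steering into a smaller neighborhood and using continuous dependence on a finite time interval, we obtain (a).

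Part (b) follows from the same argument for the last two equations of (2.1), with $\mu_1(s_1)x_1$ regarded as a perturbation. All the equilibria involved are then hyperbolic. $\square$

## 4 Long-run optimization

### 4.1 The limit problem

We use the slow time $\tau=t/T$. A prime denotes $d/d\tau$, and $\langle\cdot\rangle$ denotes the mean over $[0,1]$. The quantities $m$, $C$ and $W$ are now functions of $\tau$ through the feed. The *deficit* of a solution is
$$\omega_T:=\frac1T\log\frac M{x_1}.$$
For $T$ large we have $x_1^0\ge\iota$, hence $x_1\ge\iota$ at all times. Therefore
$$0\le\omega_T\le\rho+\frac{\log M}T,\qquad \omega_T'=u-\mu_1(s_1)-\frac{u\iota}{x_1},\qquad|\omega_T'|\le u_+ .\tag{4.1}$$

We call *path* a Lipschitz function $\omega$ with values in $[0,\rho]$ such that
$$u_-\le m+\omega'\le u_+\quad\text{a.e.}$$
If $\rho=+\infty$, the constant $\omega\equiv+\infty$ is also counted as a path. The production along a path is
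$$
\ell_\omega:=\begin{cases}C&\text{where }\omega=0,\\ G(b,m+\omega')&\text{where }0<\omega<\rho,\\ W&\text{where }\omega=\rho.\end{cases}
$$
The limit problem is
$$V_\rho:=\sup\{\langle\ell_\omega\rangle\;;\;\omega\text{ is a }1\text{-periodic path}\}.\tag{4.2}$$
The constant paths $0$ and $\rho$ give $\langle C\rangle$ and $\langle W\rangle$. Because of the reward attached to the set $\{\omega=0\}$, this is a one-dimensional free boundary problem of the type considered in [1].

**Lemma 4.1.** *(a) The supremum in (4.2) is attained.*

*(b) For every integer $n\ge1$ and every path $\omega$ on $[0,n]$, one has $\int_0^n\ell_\omega\le(n+2)V_\rho$.*

*Proof.* A path that never vanishes satisfies $\ell_\omega\le W$. In both parts we may therefore restrict ourselves to paths that vanish somewhere.

(a) The periodic paths that vanish somewhere form a compact set for uniform convergence. Since $\omega'=0$ a.e. on a level set,
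$$\ell_\omega=G(b,m+\omega')+(C-G(b,m))\mathbf 1_{\{\omega=0\}}+(W-G(b,m))\mathbf 1_{\{\omega=\rho\}}\quad\text{a.e.}$$
The mean of the first term is upper semicontinuous by concavity. The same is true of the other two, because their coefficients are nonnegative.

(b) Let $\tau_0$ and $\tau_1$ be the first and last zeros of $\omega$, and let $n_0=\lfloor\tau_0\rfloor$, $n_1=\lceil\tau_1\rceil$. Define $\tilde\omega=\omega$ on $[\tau_0,\tau_1]$ and $\tilde\omega=0$ on the rest of $[n_0,n_1]$. Then
$$\int_0^n\ell_\omega\le(n_0+n-n_1+2)\langle W\rangle+\int_{n_0}^{n_1}\ell_{\tilde\omega}.$$
For $\tau\in[0,1]$, arrange the numbers $\tilde\omega(k+\tau)$, $n_0\le k<n_1$, in increasing order. This defines $n_1-n_0$ Lipschitz functions. Each takes the same value at $0$ and $1$, because $\tilde\omega(n_0)=\tilde\omega(n_1)$.

Two Lipschitz functions have the same derivative a.e. on the set where they coincide. For a.e. $\tau$, the rearrangement therefore only permutes the pairs (value, derivative). The new functions are thus periodic paths, and the sum of their mean productions is $\int_{n_0}^{n_1}\ell_{\tilde\omega}$. This integral is consequently at most $(n_1-n_0)V_\rho$. $\square$

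### 4.2 An upper bound on the production

Let $f(z,u,p)$ be the vector field of (2.1) for a constant feed $p$ and $\iota=0$. We consider probability measures $\nu$ on $\Omega\times[u_-,u_+]$ such that
$$\int\chi(u)\,\nabla\varphi(z)\cdot f(z,u,p)\,d\nu=0\qquad\text{for all }\varphi\in C^1.\tag{4.3}$$
We call $\nu$ *stationary* for $p$ if (4.3) holds for all $\chi\in C^1$ in the setting (S1), and for $\chi=1$ in the setting (S2).

**Lemma 4.2.** *Let $\nu$ be stationary for $p$. In the setting (S2), suppose that $p$ satisfies (2.2).*

*(a) One has $s_1\le a$ $\nu$-a.e., with equality where $x_1=0$.*

*(b) If $x_1=0$ $\nu$-a.e., then $\int q\,d\nu\le G(b,\int u\,d\nu)$.*

*(c) If $\int(u-\mu_1(s_1))\,d\nu=0$, then $\int q\,d\nu\le C(p)$.*

*Proof.* Replace $\varphi$ by $\varphi\,\delta/(x_i+\delta)$ in (4.3) and let $\delta\to0$. The derivative of $\delta/(x_i+\delta)$ along $f$ is bounded and tends to $0$ pointwise. Hence the restriction of $\nu$ to $\{x_i=0\}$ satisfies (4.3). The same then holds for the restrictions to the four sets determined by the vanishing or not of $x_1$ and $x_2$.

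The choice $\varphi=(s_1-a)_+^2$, and the choice $\varphi=(s_1-a)^2$ on $\{x_1=0\}$, give (a). On each of the four sets where $x_i>0$, the choice $\varphi=\log(x_i+\delta)$ gives in the limit
$$\int\chi(u)(\mu_i(s_i)-u)\,d\nu=0.\tag{4.4}$$

It suffices to prove (b) and the following claim:
$$\text{if }x_1>0\ \ \nu\text{-a.e., then }\int q\,d\nu\le C(p).\tag{4.5}$$
Indeed, under the hypothesis of (c), part (a) and (4.4) show that $u-m$ has integral zero over $\{x_1=0\}$. If this set has positive measure, the mean production on it is at most $G(b,m)\le C(p)$ by (b). Moreover, $q=0$ where $x_2=0$, and $G$ is concave and nonnegative. We may therefore assume $x_2>0$ $\nu$-a.e.

*Setting (S1).* Let a bar denote conditional expectation given $u$. The choice $\varphi=\alpha(s_1+s_2)$ gives
$$\bar q=u\,(a+b-\bar s_1-\bar s_2).$$
If $x_i>0$, then (4.4), (3.1) and Jensen's inequality give $\bar s_i\ge s_i^*(u)$. When $x_1=0$, we obtain $\bar q\le g_2(b,u)\le G(b,u)$, and (b) follows by concavity. When $x_1>0$, we have $u=\overline{\mu_1(s_1)}\le m$, so that $\bar q\le g_1(p,u)\le C(p)$.

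*Setting (S2).* Taking for $\varphi$ the squares of $x_1+s_1-a$ and of $x_2+s_1+s_2-a-b$, we find that both quantities vanish $\nu$-a.e. When $x_1=0$, this gives $q=\mu_2(s_2)(b-s_2)\le G(b,\mu_2(s_2))$. Part (b) then follows from (4.4) and concavity.

When $x_1>0$, let $r=x_1/x_2$, and let a bar denote conditional expectation given $r$. Take $\varphi=\Phi\big(\log\frac{x_1+\delta}{x_2+\delta}\big)$ with $\Phi'$ bounded and continuous, and let $\delta\to0$. We obtain
$$\overline{\mu_2(s_2)}=\overline{\mu_1(s_1)}=:v\le m.$$
Now $s_2=b-(1-r)x_2$. If $r\ge1$, then $s_2\in[b,a+b]$ and $\mu_2(s_2)>m$ by (2.2). Hence $r<1$ and $s_2\le b$ $\nu$-a.e.

Since $\mu_2(b)>v$, we have $(\mu_2(s)-v)(s-s_2^*(v))\ge0$ on $[0,b]$. It follows that $\overline{(\mu_2(s_2)-v)s_2}\ge0$, that is, $\overline{(\mu_2(s_2)-v)x_2}\le0$. Using (3.1) and Jensen's inequality again, we get
$$\bar q\le v\,\bar x_2=v\,(a+b-\bar s_1-\bar s_2)\le g_1(p,v)\le C(p).\qquad\square$$

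**Lemma 4.3.** *Let $T_j\to+\infty$ and $u_j\in\mathcal U(T_j,N_j)$, in the setting (S1) or (S2). Fix an integer $n$. Observe the $j$-th solution during any $n$ consecutive periods, identified with $\tau\in[0,n]$. Then, along a subsequence, $u_j$ and $q_j$ converge weakly to functions $u_\infty$ and $q_\infty$, and there is a path $\omega$ on $[0,n]$ such that*
$$q_\infty\le\ell_\omega\ \text{ a.e.},\qquad \omega'\ge u_\infty-m\ \text{ a.e. on }\{\omega<\rho\}.$$

*Proof.* By (4.1), we may assume that $\omega_{T_j}$ converges uniformly to a function $\omega$ with values in $[0,\rho]$, which is either Lipschitz or identically $+\infty$. We may also assume that $(z_j,u_j)$ generates a Young measure $(\nu_\tau)$.

For $\psi\in C_c^1(0,n)$, an integration by parts gives
$$\int\psi\,\chi(u_j)\nabla\varphi(z_j)\cdot f(z_j,u_j,p)\,d\tau=-\frac1{T_j}\int\varphi(z_j)\,d\big(\psi\chi(u_j)\big)+o(1).$$
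The first term on the right is $O((1+N_j)/T_j)$ in general, and $O(1/T_j)$ if $\chi=1$. Using countable dense families of test functions, we deduce that $\nu_\tau$ is stationary for $p(\tau)$, for a.e. $\tau$.

Where $\omega>0$, the biomass $x_1$ tends to $0$, so $\nu_\tau$ is carried by $\{x_1=0\}$. Where $\omega<\rho$, the ratio $\iota/x_1$ tends to $0$, so that
$$\omega'=\int(u-\mu_1(s_1))\,d\nu_\tau\quad\text{a.e. on }\{\omega<\rho\}.$$
By Lemma 4.2(a), this is at least $u_\infty-m$, with equality where $\omega>0$. As $\omega'=0$ a.e. on level sets, $\omega$ is a path. The bound $q_\infty\le\ell_\omega$ follows from Lemma 4.2(b) on $\{\omega>0\}$ and from Lemma 4.2(c) on $\{\omega=0\}$. $\square$

### 4.3 Nearly optimal controls and the main result

To follow a path, we must prevent the return of the acidogens from causing a lasting inhibition of the methanogens. We first do so on an interval where the feed is almost constant.

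**Lemma 4.4.** *For every $\varepsilon>0$ there exist $\delta>0$, $c\in(0,\eta]$ and $K>0$ with the following property. Suppose $\iota\le\delta$. Let $I$ be an interval of length at least $K$, in the time $t$, on which the oscillation of the feed is at most $\delta$. Suppose that $z\in\Omega$, $x_1>0$ and $x_2\ge c$ at the left end of $I$.*

*(a) If also $x_1\ge c$ at the left end, there is a control for which $q\ge C-\varepsilon$ outside a set of measure $K$, and $x_1,x_2\ge c$ at the right end.*

*(b) For every $\bar v\in[u_-,u_+]$, there is a control $u\le\bar v+\varepsilon$ for which $q\ge G(b,\bar v)-\varepsilon$ outside a set of measure $K$, and $x_2\ge c$ at the right end.*

*In both cases, the total variation of the control on $I$ is at most $3u_+$.*

*Proof.* Fix $(p_0,v_0)\in\Pi\times[u_-,u_+]$. We first treat feeds close to $p_0$ and values $\bar v$ close to $v_0$. The neighborhoods in Lemma 3.3 are chosen so small that $q$ is within $\varepsilon/4$ of its equilibrium value, and that the biomasses present at the equilibrium are bounded away from $0$.

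For (a), choose $v\in[u_-,u_c(p_0))$ with $g_1(p_0,v)\ge C(p_0)-\varepsilon/4$. This value is viable, and both species are present at $E(p_0,v)$. Apply $u_-$ until $x_1,x_2\ge\eta$, and then the control of Lemma 3.3(a).

For (b), let $v=\min\{v_0,u_w(b_0)\}$. This value is viable and $g_2(b_0,v)=G(b_0,v_0)$. Let $\delta_0$ be suitable for both parts of Lemma 3.3, and proceed as follows.

1. Apply $u_-$ until $x_2\ge\eta$.
2. Apply the control of Lemma 3.3(b) as long as $x_1<\delta_0$.
3. As soon as $x_1\ge\delta_0$, apply $u_-$ until $x_1,x_2\ge\eta$. Then use the control of Lemma 3.3(a), with the same $v$, for the rest of $I$.

Throughout step 2, the biomass $x_2$ has a positive lower bound independent of the initial state. By Lemma 3.2, the transient in step 3 therefore has a duration bounded independently of the initial state. Since $\dot x_2\ge-u_+x_2$, a lower bound on $x_2$ of the same kind holds in step 3. Outside step 1 and the two transients, $q\ge G(b_0,v_0)-\varepsilon/4$.

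By continuity of $C$ and $G$, these constructions work on a neighborhood of $(p_0,v_0)$ for small $\iota$. Finitely many such neighborhoods cover $\Pi\times[u_-,u_+]$. We choose $\delta$ from a Lebesgue number of this cover and the finitely many bounds on $\iota$. Next, we choose $c\le\eta$ below the finitely many lower bounds on the biomasses. Finally, Lemma 3.2 bounds the initial waiting times in terms of $c$, and we take $K$ larger than the total duration of the transients. $\square$

**Proposition 4.1.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold, and let $\rho\in(0,+\infty]$. In each of the settings (S1) and (S2),*
$$V(T,N)\longrightarrow V_\rho\qquad\text{as }T\to+\infty,\ N\to+\infty .$$

*Proof. Upper bound.* Suppose that $V(T_j,N_j)>V_\rho+\varepsilon$ along a sequence, and fix $n$ with $2V_\rho/n<\varepsilon$. For each $j$, some admissible solution has mean production larger than $V_\rho+\varepsilon$ over some block of $n$ periods. Lemmas 4.3 and 4.1(b) then give $V_\rho+\varepsilon\le(1+2/n)V_\rho$, a contradiction.

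*Lower bound.* We construct controls whose variation per period is bounded independently of $T$.

To approach $\langle W\rangle$, divide the period into finitely many cells on which the feed oscillates by at most $\delta$. Apply $u_-$ during the first period. Afterwards, use Lemma 4.4(b) with $\bar v=u_+$ in every cell. The mean production is at least $\langle W\rangle-\varepsilon-O(1/T)$.

Now let $\omega$ be a periodic path with $\langle\ell_\omega\rangle>\langle W\rangle$, so that $\{\omega=0\}$ has positive measure. Only finitely many components of $\{0<\omega<\rho\}$ per period join the levels $0$ and $\rho$. On all but finitely many of the other components, replace $\omega$ by its common value at the two ends. This changes $\langle\ell_\omega\rangle$ as little as we wish. We may thus assume that the period consists of finitely many intervals, on the interior of each of which $\omega=0$, or $0<\omega<\rho$, or $\omega=\rho$.

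Fix a small $\kappa>0$, and then $\varepsilon,h>0$ such that
$$3\varepsilon+2u_+h<\gamma\kappa.\tag{4.6}$$
At the beginning of each nondegenerate interval where $\omega=0$, reserve a *recovery phase* of length $\kappa$ in the time $\tau$. Divide the remaining intervals into cells of length at most $h$, on which the feed oscillates by at most $\min\{\delta,\varepsilon\}$. We apply $u_-$ up to the first recovery phase, and then repeat the following rule.

- In a recovery phase, use $u_-$.
- In a cell where $\omega=0$, use Lemma 4.4(a).
- In a cell where $0<\omega<\rho$, use Lemma 4.4(b), with $\bar v$ equal to the mean of $m+\omega'$ over the cell.
- In a cell where $\omega=\rho$, use Lemma 4.4(b) with $\bar v=u_+$.

We check by induction that the hypotheses of Lemma 4.4 are always met when $T$ is large. The bound $x_2\ge c$ is propagated by Lemmas 4.4 and 3.2. It remains to show that $x_1\ge c$ at the end of each recovery phase. For the first one, this follows from Lemma 3.2.

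Let $\tau_1$ be the start of a later recovery phase, and $\tau_0$ the end of the preceding nondegenerate interval where $\omega=0$. By induction $x_1\ge c$ at $\tau_0$, so that $\omega_T(\tau_0)\le\varepsilon$ for $T$ large. Let $\sigma$ be the last time in $[\tau_0,\tau_1]$ at which $\omega_T\le\varepsilon$ or $\omega=\rho$. In both cases, (4.1) gives $\omega_T(\sigma)\le\omega(\sigma)+\varepsilon$ for $T$ large.

On $(\sigma,\tau_1)$ we have $x_1\le Me^{-\varepsilon T}$, and hence $(\alpha/T)s_1'=u(a-s_1)+o(1)$. Since $u\ge u_-$ and $a$ is piecewise continuous, it follows that $\int_\sigma^{\tau_1}|\mu_1(s_1)-m|\,d\tau=o(1)$, uniformly with respect to the period considered. This interval only meets cells where $0<\omega<\rho$, and at most two of them partially. Therefore
$$\int_\sigma^{\tau_1}u\,d\tau\le\int_\sigma^{\tau_1}(m+\omega')\,d\tau+\varepsilon+2u_+h .$$
Using (4.1), (4.6) and $\omega(\tau_1)=0$, we obtain for $T$ large
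$$\omega_T(\tau_1)\le3\varepsilon+2u_+h<\gamma\kappa .$$
By Lemma 3.2, $x_1\ge\eta\ge c$ at the end of the recovery phase, which completes the induction.

The function $G$ is concave in $u$ and $u_+$-Lipschitz in $b$. By Jensen's inequality on each cell, the mean production over every period after the first is at least
$$\langle\ell_\omega\rangle-O(\kappa+\varepsilon)-O(1/T),$$
where the first constant depends only on $\omega$ and on the data. We conclude by letting $T,N\to+\infty$, and then $\kappa\to0$. $\square$

**Remark 4.1.** The controls in $V(T,N)$ need not be periodic. Thus cycles spread over several years bring no gain in the limit.

## 5 Comparison with the steady state optimization

The production predicted by optimizing the steady state at each time is
$$S:=\langle\max\{C,W\}\rangle .$$

**Proposition 5.1.** *For every $\rho\in(0,+\infty]$, one has*
$$\tfrac12S<\max\{\langle C\rangle,\langle W\rangle\}\le V_\rho\le S .$$
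*Moreover, $V_\rho=S$ if and only if $C\ge W$ a.e. or $W\ge C$ a.e.*

*Proof.* Since $C,W>0$, we have $S<\langle C\rangle+\langle W\rangle$. The constant paths and the bound $\ell_\omega\le\max\{C,W\}$ give the other inequalities, and also the sufficiency of the condition.

Suppose that $\{C>W\}$ and $\{W>C\}$ both have positive measure, and that $V_\rho=S$. An optimal path then satisfies $\ell_\omega=\max\{C,W\}$ a.e. It vanishes a.e. on the first set and is positive a.e. on the second. Being periodic and nonconstant, it satisfies $\omega'<0$ on a subset of $\{0<\omega<\rho\}$ of positive measure. On this subset, Lemma 3.1 gives $\ell_\omega=G(b,m+\omega')<C$, a contradiction. $\square$

**Remark 5.1.** One has $V_\rho\to S$ as $\rho\to0$. To see this, approximate $\{W>C\}$ by a finite union of intervals. Take $\omega=\rho$ on this union and $\omega=0$ elsewhere, except for transitions of length $O(\rho)$.

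We call *static rule* the control equal to $u_c$ when $C\ge W$ and to $u_w$ when $W>C$. Note also that $S$ is unchanged when the feed $p(\tau)$ is replaced by the reversed feed $p(-\tau)$.

**Proposition 5.2.** *Let $\alpha\in(0,1]$, $\rho\in(0,+\infty]$ and $\beta>0$. Each of the following situations occurs for some Monod function $\mu_1$, Haldane function $\mu_2$, control bounds and feed with three values, satisfying the standing assumptions and (2.2).*

*(a) One has $V_\rho\ge(1-\beta)S$ for the feed, and $V_\rho\le(\frac12+\beta)S$ for the reversed feed.*

*(b) For all large $T$, the long-run mean production of the static rule is at most $\beta V_\rho$.*

*Proof.* Fix a small $\varepsilon<\min\{1/6,\rho/4\}$, and take
$$\mu_1(s)=\frac{2s}{k+s},\qquad\mu_2(s)=\frac1\varepsilon\,\frac{s}{k+s+ks^2},\qquad u_-=\frac12,\qquad u_+=\frac1\varepsilon .$$
As $k\to0$, one has $\mu_1\to2$ and $\mu_2\to1/\varepsilon$ locally uniformly on $(0,+\infty)$. Hence, uniformly on any fixed rectangle $\Pi$,
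$$m\to2,\qquad u_c\to2,\qquad u_w\to1/\varepsilon,\qquad C\to2(a+b),\qquad W\to b/\varepsilon .$$
In particular, Assumption 3.1 and (2.2) hold for $k$ small. We use the seasons of Table 1, and we take $k$ so small that the errors in these limits are at most $\varepsilon$.

| Season | Length | $(a,b)$ | $\lim C$ | $\lim W$ |
|---|---|---|---|---|
| $A$ | $\varepsilon$ | $(1/(2\varepsilon),\varepsilon)$ | $1/\varepsilon+2\varepsilon$ | $1$ |
| $B$ | $\varepsilon$ | $(\varepsilon,1)$ | $2+2\varepsilon$ | $1/\varepsilon$ |
| $B'$ | $\varepsilon$ | $(\varepsilon,\varepsilon)$ | $4\varepsilon$ | $1$ |
| $L$ | $1-2\varepsilon$ | $(\varepsilon,\varepsilon^2)$ | $2\varepsilon+2\varepsilon^2$ | $\varepsilon$ |

Table 1: Seasons used in the proof of Proposition 5.2.

(a) For a year made of $A$, $B$ and $L$, we have $S=2+O(\varepsilon)$. The lean season $L$ contributes $O(\varepsilon)$ along any path.

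Consider the order $B,L,A$. Let $\omega$ start from $0$ and increase at rate $u_w-m$ during $B$, stopping at $\rho$ if it reaches this level. Its final value is at most $1$. During $L$, let it decrease at rate $m-u_-=3/2+O(\varepsilon)$ until it vanishes, which happens before $A$ begins. This path collects $W$ in $B$ and $C$ in $A$. Hence $V_\rho\ge2-O(\varepsilon)$.

The reversed cyclic order is $B,A,L$. If a path does not vanish in $A$, then $A$ contributes $O(\varepsilon)$. Suppose that it vanishes at some time of $A$. Since $\omega'\ge-2$, we have $\omega\le4\varepsilon<\rho$ throughout $B$, and so $\int_B(m+\omega')\le6\varepsilon$. As $G(b,u)\le bu$, the season $B$ then contributes $O(\varepsilon)$. In both cases $\langle\ell_\omega\rangle\le1+O(\varepsilon)$, which proves (a).

(b) Take the order $B',A,L$. Then $V_\rho\ge\langle C\rangle\ge1-O(\varepsilon)$. The static rule has bounded variation per period, so Lemma 4.3 applies with $n=1$ to any sequence of periods. During $B'$, a limit path satisfies $\omega'\ge u_w-2$ as long as $\omega<\rho$. It is therefore at least $\min\{\rho,1/2\}$ at the end of $B'$, and it remains positive throughout $A$. Each season thus contributes $O(\varepsilon)$. It follows that, for $T$ large, the mean production over every period is $O(\varepsilon)$. $\square$

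We now describe the optimal paths. For $\lambda\ge0$, set
$$v(b,\lambda):=\max\{u_-,u_w(b-\lambda)\},\qquad H(p,\lambda):=\max_{u_-\le u\le u_+}\{G(b,u)-\lambda(u-m)\}.$$
We have $g_2(b,u)-\lambda u=g_2(b-\lambda,u)$, and replacing $u$ by $\min\{u,u_w(b)\}$ does not decrease $G(b,u)-\lambda u$. Consequently, every maximizer $u$ in the definition of $H$ satisfies
$$\min\{u,u_w(b)\}=v(b,\lambda).\tag{5.1}$$
Moreover,
$$H(p,\lambda)=\lambda m+g_2(b-\lambda,v(b,\lambda)),\qquad\partial_\lambda H=m-v(b,\lambda).$$
The parameter $\lambda$ is the price of one unit of deficit.

**Proposition 5.3.** *Let $\omega$ be optimal in (4.2). On each component of $\{0<\omega<\rho\}$, there is a constant $\lambda\ge0$ such that the control realizing $\ell_\omega$ is*
$$\min\{m+\omega',u_w(b)\}=\max\{u_-,u_w(b-\lambda)\}\quad\text{a.e.}$$

*Proof.* Let $u=m+\omega'$. Let $\tilde u$ take its values in $[u_-,u_+]$, coincide with $u$ outside a compact subinterval of the component, and have the same integral. For small $t>0$, the function $u+t(\tilde u-u)$ defines a periodic path with the same level sets $\{\omega=0\}$ and $\{\omega=\rho\}$. Optimality gives $\int\partial_uG(b,u)(\tilde u-u)\le0$. On the component, we deduce that
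$$\operatorname*{ess\,sup}_{\{u<u_+\}}\partial_uG(b,u)\le\operatorname*{ess\,inf}_{\{u>u_-\}}\partial_uG(b,u).$$
Let $\lambda$ be the essential supremum of $\partial_uG(b,u)$ on the component. Since $\partial_uG\ge0$ and $\partial_uG(b,u_+)=0$, we have $\partial_uG(b,u)=\lambda$ a.e. where $u>u_-$. By concavity, $u$ is a.e. a maximizer in the definition of $H$, and (5.1) applies. $\square$

For a finite periodic path one has $\langle\omega'\rangle=0$. Subtracting $\lambda\omega'$ from $\ell_\omega$, we obtain for every $\lambda\ge0$
$$\langle\ell_\omega\rangle\le\int_{\{\omega=0\}}C+\int_{\{0<\omega<\rho\}}H(p,\lambda)+\int_{\{\omega=\rho\}}W,\tag{5.2}$$
where the integrals are taken over one period. This bound gives the exact value in two situations.

**Proposition 5.4.** *(a) Let $\rho=+\infty$, and let the period consist of two seasons of lengths $\theta_1,\theta_2$, with constant feeds $p_1,p_2$. Then*
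$$V_\infty=\max\Big\{\langle W\rangle,\ \min_{\lambda\ge0}\sum_{i=1}^2\theta_i\max\{C(p_i),H(p_i,\lambda)\}\Big\}.\tag{5.3}$$

*(b) Let $\rho\in(0,+\infty]$, and let $p_0=(a_0,b_0)\in\Pi$ satisfy $C(p_0)=W(b_0)$. For every feed with values in a sufficiently small neighborhood of $p_0$, one has $V_\rho=\max\{\langle C\rangle,\langle W\rangle\}$.*

*Proof.* (a) The inequality $\le$ follows from (5.2). The sum in (5.3) is convex in $\lambda$, and it tends to $+\infty$ with $\lambda$ because $m_i>u_-$. Let $\lambda$ be a minimizer, and write $v_i=v(b_i,\lambda)$, $C_i=C(p_i)$ and $H_i=H(p_i,\lambda)$.

The optimality condition provides $r_i\in[0,\theta_i]$, with $r_i=0$ if $C_i>H_i$ and $r_i=\theta_i$ if $C_i<H_i$, such that $\sum r_i(m_i-v_i)\ge0$, with equality if $\lambda>0$. If $\lambda=0$, we raise the $v_i$ towards $u_+$ until equality holds. This does not change $G(b_i,v_i)=W(b_i)$.

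Number the seasons so that $r_1(v_1-m_1)\ge0$. Let $\omega$ have slope $v_1-m_1$ during the last $r_1$ units of time of season 1, have slope $v_2-m_2$ during the first $r_2$ units of season 2, and vanish elsewhere. Then
$$\langle\ell_\omega\rangle\ge\sum_i\big(r_iG(b_i,v_i)+(\theta_i-r_i)C_i\big)=\sum_i\big(r_iH_i+(\theta_i-r_i)C_i\big)=\sum_i\theta_i\max\{C_i,H_i\}.$$
The first inequality is an equality unless $\omega\equiv0$, in which case it follows from $G(b_i,m_i)\le C_i$.

(b) Let $m_0=\mu_1(a_0)$ and $\lambda=\partial_uG(b_0,m_0)$. By Lemma 3.1, $H(p_0,\lambda)=G(b_0,m_0)<C(p_0)$. There is thus $\beta>0$ such that, near $p_0$,
$$H(\cdot,\lambda)\le C-\beta,\qquad W\le C+\beta\min\{1,\rho\}/u_+ .$$
A path that never vanishes gives at most $\langle W\rangle$. If a path vanishes and also reaches $\rho$, it spends a time at least $\rho/u_+$ strictly between these levels. Hence (5.2) gives $\langle\ell_\omega\rangle\le\langle C\rangle$ for every path that vanishes. $\square$

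By part (b), when the feed makes small oscillations across the boundary between the two regions of [4], it is optimal to choose one regime and keep it all year.

## 6 Numerical example

We use the Monod and Haldane parameters of [6], as listed in [4, Table 2]. In particular $\alpha=0.5$, so that we are in the setting (S1). We take $\rho=+\infty$ and a minimal dilution rate of $0.2$ d$^{-1}$.

The year consists of the two seasons of Table 2, of equal length. The first feed is one of the washout examples of [4]. Productions are converted into methane flow rates in mmol/(l d). The figures below are rounded evaluations of the limit formulas, not simulations at finite $T$.

| Season | $S_{in}^1$ [g/l] | $S_{in}^2$ [mmol/l] | $C$ | $W$ | Static optimal $D$ [d$^{-1}$] |
|---|---|---|---|---|---|
| 1 | 2 | 150 | 129.1 | 212.9 | 1.00 |
| 2 | 30 | 10 | 99.2 | 4.5 | 0.89 |

Table 2: Steady state optima of the two seasons.

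The minimum in (5.3) is attained where $H(p_2,\lambda)=C(p_2)$, which corresponds to about $33$ mmol/l of VFA. In season 1, the optimal dilution rate is therefore the washout optimum for $S_{in}^2\approx117$ mmol/l, namely $D\approx0.98$ d$^{-1}$. During the first $26\%$ of season 2, the dilution rate is minimal so that the acidogens recover. It is then raised to $0.89$ d$^{-1}$.

Table 3 compares this policy with the alternatives. The bound for the static rule comes from Lemma 4.3, which shows that the deficit then stays positive during at least $45\%$ of season 2.

| Policy | Mean production |
|---|---|
| Mean of the steady state optima (not attainable) | 156 |
| Optimal policy | 143 |
| Static rule | at most 135 |
| Acidogens kept all year | 114 |
| No acidogens | 109 |

Table 3: Long-run methane production in the limit $T\to+\infty$.

## 7 Conclusions

Washing out the acidogens, which is optimal for some constant feeds [4], has a cost when the feed changes later. This cost does not disappear when the change is slow, because a longer washout requires a proportionally longer recovery. The correct limit is the variational problem (4.2), in which the logarithm of the acidogenic biomass acts as a stock. It depends on the order of the seasons, whereas the steady state analysis only sees their frequencies.

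For the operator, the steady state diagram should be used with care when the feed crosses its boundary. One can lower the dilution rate to let the acidogens recover, preferably during a lean season. One can also reinoculate, since Remark 5.1 shows that the loss vanishes as $\rho\to0$.

Two questions are left open. We have not estimated the rate of convergence in $T$. In addition, outside the setting (S2), we have not treated controls that oscillate persistently on the biological time scale. For those controls, our results give $V_\rho$ only as a lower bound on the limiting optimal production.
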